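# When a Network Census Is Unnecessary: Minimax Frontiers for Experiments with Limited Contact Surveys

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax theory for network experiments with $B\ll n$ measured outcomes assumes that the contacts of all $n$ units are known. We study experiments that learn the network only through $Q$ interviews, each returning one complete contact list before outcomes are observed. Interference is arbitrary within one hop. On every network of bounded degeneracy, and for every moment order $q\ge2$, $O(B\log n)$ random interviews attain the known-network minimax risk for Direct and Global effects, up to a constant depending on the degeneracy bound. For bounded outcomes, $B$ interviews suffice. We then determine, for bounded outcomes and up to universal constants, the worst-case risk at every pair of budgets. With $\rho=d/n$, the Direct risk is of order $B^{-1}+\rho+(\rho^2/Q)^{1/3}$ under maximum degree $d$, and $B^{-1}+\rho+(\rho/Q)^{1/2}$ under average degree $d$. The Global risk under maximum degree $d$ is of order $B^{-1}+Q^{-1}+\min\{1,d^2/n\}$. The lower bounds cover all adaptive interview strategies, assignment designs, and estimators.

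## 1 Introduction

Before offering insurance information to rice farmers, Cai et al. (2015) asked households to name their friends. A field team repeating that study pays for two kinds of visits: those that record contacts and those that record outcomes. A team that can afford only $B$ visits of the second kind is unlikely to afford $n$ of the first.

Anonymous (2026) determines the cost of limited outcome measurement. On a known sparse network, the minimax risk is of order $M^2\{B^{-1}+\Psi_c(G)\}$, where $M$ is the outcome scale and $\Psi_c(G)$ is a floor depending on the contrast. The designs attaining this rate take the whole graph as input, so their fieldwork is still linear in $n$.

Without the graph, the experimenter cannot arrange the exposure of an uninterviewed unit. Nor can the analyst tell which potential outcome that unit displayed. This raises our question:

> *How much of the network must be surveyed to attain the minimax precision available with a complete census?*

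We give two answers. First, on each sparse network, nearly linear fieldwork in $B$ matches the best design tailored to that network. Second, the Direct effect can need far fewer interviews than outcomes. For bounded outcomes and maximum degree $d$, the minimax risk with $Q$ interviews is

$$W_{\mathrm D}\asymp M^2\left\{\frac1B+\frac dn+\left(\frac{d^2}{n^2Q}\right)^{1/3}\right\}.\tag{1}$$

The optimal design tolerates rare, unidentified exposure errors in a large sample. It corrects them by deliberately producing the same errors among the few interviewed units.

**Contributions.** We establish three sets of results.

1. **Known-network precision without a census.** On bounded-degeneracy networks, polynomial-time procedures with $O(B\log n)$ interviews attain the Direct, design-unbiased Direct, and Global frontiers graph by graph. Some restriction on the network is necessary.
2. **Two-budget frontiers.** For bounded outcomes, we prove matching upper and lower bounds for all $B$ and $Q$. The Direct interview cost follows a cube-root law under a maximum-degree bound and a square-root law under an average-degree bound.
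3. **A separation between contrasts.** The Global risk is at least of order $M^2/Q$, even when the network is known to be a matching.

Section 3 defines the model, Section 4 states the results, and Section 5 gives the designs. Appendix A contains the proofs.

## 2 Literature Review

Kandiros et al. (2024) introduced the conflict graph $H$ and a design with risk of order $\lambda(H)/n$, where $\lambda(H)$ is the largest adjacency eigenvalue. Kandiros et al. (2026) developed the minimax theory over all designs and estimators. Anonymous (2026), the closest work, added the outcome budget. All three assume a known network. We use their priority sampling scheme and adapt the diagonal majorants of Anonymous (2026). Karwa & Airoldi (2026) treat restricted design classes. They show that ignorance of cluster memberships at the design stage can raise total-effect risk exponentially in the cluster size.

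Another literature works with little or no network data. Sävje et al. (2021) estimate a design-dependent effect under unknown interference. Yu et al. (2022) and Cortez et al. (2022) estimate total effects using outcome models together with baselines or staggered rollouts. Breza et al. (2020) and Reeves et al. (2024) fit network models to partial data. Ego-cluster designs control the neighborhoods of selected units (Saint-Jacques et al., 2019), and Eckles et al. (2022) bound the network queries needed for influence maximization. Our analysis uses one experiment, a design-independent estimand, and no model for the graph or the local response.

## 3 Problem Setup

The units $[n]$, $n\ge2$, form an unknown undirected graph $G$. Unit $i$ has neighbors $N_i$, closed neighborhood $N_i^+$, degree $d_i$, and $v_i=d_i+1$.

**Assumption 1 (Arbitrary neighborhood interference).** *The potential outcome $Y_i(z)$ depends on $z\in\{0,1\}^n$ only through $z_{N_i^+}$.*

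**Target estimand.** A contrast specifies two distinct assignments on $N_i^+$ by a known rule depending on $(i,N_i)$. Their outcomes are $y_i^0$ and $y_i^1$, and

$$\tau=\frac1n\sum_i\tau_i,\qquad \tau_i=y_i^1-y_i^0.$$

For the Direct (D) and Global (G) effects, arm 0 leaves $N_i^+$ untreated. Arm 1 treats $i$ alone for the Direct effect and all of $N_i^+$ for the Global effect. For $q\in[2,\infty]$, we assume $\|y^a\|_q\le n^{1/q}M$ in both arms. Outcomes at other exposures are unrestricted. "Bounded outcomes" means $q=\infty$.

Put $\sigma_0=-1$, $\sigma_1=1$, and $x_{i,a}=\sigma_ay_i^a$. The conflict graph $H$ on $[n]\times\{0,1\}$ joins targets that require contradictory treatments.

**Network measurement.** An interview of $i$ returns $N_i$. A *$(B,Q)$-procedure* conducts at most $Q$ interviews, possibly at random and adaptively. It then chooses an assignment and at most $B$ units, observes their outcomes, and reports an estimate. Interviewing a set $T$ reveals the induced conflict graph $H[T]$ and allows any of its independent sets to be realized.

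**Design-based risk.** Let $\mathcal E(P,G)$ be the largest mean squared error of procedure $P$ on $G$ over the outcome class. For bounded outcomes and a graph class $\mathcal G$, define

$$W_c(B,Q;\mathcal G)=\inf_P\sup_{G\in\mathcal G}\mathcal E(P,G),\qquad c\in\{\mathrm D,\mathrm G\}.$$

**Known-network benchmark.** Write $R_c(B,G)$ for the minimax risk when $G$ is known, and $R^0_c(B,G)$ for its design-unbiased version. Let $s=1-1/q$ and $1/t=1-2/q$. A graph has degeneracy at most $k$ if it has an acyclic orientation with outdegrees at most $k$. For such graphs, Theorem 1 of Anonymous (2026) gives

$$\begin{aligned}
R_{\mathrm D}&\asymp_k M^2\Big\{B^{-1}+n^{-2s}\min_{D\subseteq[n]}\big(|D|^{2s}+\|(v_i^s)_{i\notin D}\|_t\big)\Big\},\\
R^0_{\mathrm D}&\asymp_k M^2\big\{B^{-1}+n^{-2s}\|v^s\|_t\big\},\\
R_{\mathrm G}&\asymp_k M^2\big\{B^{-1}+\min(1,n^{-2s}\|v^{2s}\|_t)\big\}.
\end{aligned}\tag{2}$$

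Its equation (6) gives $R_c\ge M^2/B$ on every graph. Throughout, comparisons without a subscript have universal constants.

## 4 Minimax Risk and Network Measurement

We first compare a survey with a census on a fixed network. We then let the two budgets vary separately.

### 4.1 Sampling the conflict graph

For bounded outcomes, a simple starting point is to run the experiment inside a random sample.

**Proposition 1 (Sampled conflict graph).** *Let $q=\infty$ and $1\le B,Q\le n$. For every contrast, there is a design-unbiased $(B,Q)$-procedure such that, on every network,*

$$\mathcal E(P,G)\lesssim M^2\big\{B^{-1}+Q^{-1}+|E(H)|/n^2\big\}.$$

The Direct conflict graph has $n+3|E(G)|$ edges, and the Global one has at most $\min\{n^2,\sum_iv_i^2\}$. Hence $Q=B$ attains (2) at $q=\infty$.

### 4.2 Minimax risk on an unobserved network

With finite moments, a few hubs can determine the risk, and a small sample rarely contains them. It does contain units that name them.

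**Theorem 1 (Direct and global effects without a census).** *Let $1\le B\le n$, $k\ge1$, $q\in[2,\infty]$, and $Q=2B\lceil40\log(2n)\rceil$. There are polynomial-time $(B,Q)$-procedures, depending only on $(n,B,k,q)$, such that every network of degeneracy at most $k$ satisfies*

$$\mathcal E(P_{\mathrm D},G)\lesssim_kR_{\mathrm D}(B,G),\qquad
\mathcal E(P^0_{\mathrm D},G)\lesssim_kR^0_{\mathrm D}(B,G),\qquad
\mathcal E(P_{\mathrm G},G)\lesssim_kR_{\mathrm G}(B,G).$$

*The last two procedures are design-unbiased. Moreover, for any contrast and any given $\lambda$, a design-unbiased $(B,Q)$-procedure has risk $\lesssim M^2(B^{-1}+\lambda/n)$ on every network with $\lambda(H)\le\lambda$.*

The last assertion recovers the spectral rate of Kandiros et al. (2024) from a single number describing the graph. The graph-by-graph comparison, however, cannot extend to all networks.

**Proposition 2 (Value of a census on dense networks).** *Let $q=\infty$, $B\ge3$, and $Q\ge1$. For all sufficiently large even $n$, there is a class $\mathcal G$ with $R_{\mathrm D}(B,G)\lesssim M^2/B$ for every $G\in\mathcal G$, but $W_{\mathrm D}(B,Q;\mathcal G)\gtrsim M^2$.*

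### 4.3 The two-budget frontier

Let $\mathcal G_{\max}$ and $\mathcal G_{\mathrm{avg}}$ be the classes of graphs on $[n]$ whose maximum degree and average degree, respectively, are at most $d$.

**Theorem 2 (Outcomes, interviews, and network complexity).** *Let $q=\infty$, $1\le B,Q\le n$, $d\in\{1,\dots,n-1\}$, and $\rho=d/n$. Then*

$$W_{\mathrm D}(B,Q;\mathcal G_{\max})\asymp M^2\Big\{\frac1B+\rho+\Big(\frac{\rho^2}{Q}\Big)^{1/3}\Big\},\tag{3}$$

$$W_{\mathrm D}(B,Q;\mathcal G_{\mathrm{avg}})\asymp M^2\Big\{\frac1B+\rho+\Big(\frac{\rho}{Q}\Big)^{1/2}\Big\},\tag{4}$$

$$W_{\mathrm G}(B,Q;\mathcal G_{\max})\asymp M^2\Big\{\frac1B+\min\Big(1,\frac{d^2}n\Big)+\frac1Q\Big\}.\tag{5}$$

*Formula (4) also holds for the class of graphs with degeneracy at most $d$.*

In each formula, the first two terms give the risk with a census and the third is the cost of incomplete network data. The lower bound in (4) persists if the whole graph is disclosed after treatment is assigned. For that class, a census taken at follow-up does not improve the rate.

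**Interview scale.** Suppose that $B^{-1}$ exceeds the network floor. The number of interviews that is necessary and sufficient for risk of order $M^2/B$ is then as follows.

| Contrast and class | Order of $Q$ | Fixed $d$, $B=n^{3/4}$ |
|---|---|---|
| Direct, maximum degree | $1+B^3\rho^2$ | $n^{1/4}$ |
| Direct, average degree | $1+B^2\rho$ | $n^{1/2}$ |
| Global, maximum degree | $B$ | $n^{3/4}$ |

## 5 Interview-Aware Sampling and Estimation

We describe the designs attaining (3) and (4). Scale to $M=1$ and clip measured outcomes to $[-1,1]$, which leaves target outcomes unchanged. Replacing $Q$ by $\min\{Q,B,\lfloor1/\rho\rfloor\}$ changes neither rate, so assume $Q\le\min\{B,1/\rho\}$. Set

$$m=\tfrac16\min\{B,m_0\},\qquad p=\frac mn,\qquad r=\frac Q{6n},$$

where $m_0=(Q/\rho^2)^{1/3}$ for (3) and $m_0=(Q/\rho)^{1/2}$ for (4). In both cases $Q\le m_0\le1/\rho$, so $r\le p$ and $pd\le1/6$.

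Each unit independently receives one of the marks $+$, $-$, and *probe* with probabilities $p,p,r$, and is otherwise unmarked. Let $\xi_i=\pm1$ for the two signs and $\xi_i=0$ otherwise. Put $A=\{i:\xi_i=1\}$ and $A_i=A\cap N_i$. Let $S$ be the set of probes. All probes are interviewed, and all marked units are measured.

**Auditing under an average-degree bound.** Treat the members of $A$ that have no neighbor in $S$. Inside $S$, run the degree-priority design of Lemma A.1 on $H[S]$, with coefficients $C_{i,a}$. Leave all other units untreated.

Let $\Delta_i=\mathbf 1\{N_i\cap(A\cup S)\ne\varnothing\}$. A signed unit with $\Delta_i=0$ displays its target outcome. Interview each signed unit independently with probability $r/p$, and let $\chi_i$ indicate this audit. Report

$$\widehat\tau=\frac1m\sum_i\xi_iY_i\Big(1-\frac pr\chi_i\Delta_i\Big)+\frac1{rn}\sum_{i\in S}\Delta_i\sum_aC_{i,a}x_{i,a}.\tag{6}$$

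The audit is a two-phase sample (Neyman, 1938) that subtracts the doubtful observations. The probes replace their contribution.

**Deliberate exposure under a maximum-degree bound.** An audit spends most interviews on units whose exposure was already correct. The second design creates the rare exposures instead.

Each probe $i$ independently draws a uniform arm $a_i\in\{0,1\}$, slot $\ell_i\in[2d]$, and switch $\varepsilon_i\in\{0,1\}$. If $\ell_i\le d_i$, let $j_i$ be its $\ell_i$-th neighbor, and interview $j_i$. Let $F_i$ contain $i$ if $a_i=1$, and $j_i$ if defined. Treat $A$ and every $F_i$ with $\varepsilon_i=1$.

For each unit, put

$$\gamma_i=\prod_{j\in S\setminus\{i\}:\ F_j\cap N_i^+\ne\varnothing}2(1-\varepsilon_j).$$

This weight is known even for uninterviewed $i$, because every member of every $F_j$ was interviewed. For probes, put

$$g_i=\begin{cases}-2pd/|A_i\cup\{j_i\}|,&\ell_i\le d_i,\\ 0,&d_i<\ell_i\le d,\\ 2\{(1-p)^{-d_i}-1\}\mathbf 1\{A_i=\varnothing\},&\ell_i>d.\end{cases}$$

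Report

$$\widehat\tau=\sum_i\gamma_iY_i\left\{\frac{\xi_i}m+\mathbf 1\{i\in S\}\frac{4\sigma_{a_i}\varepsilon_ig_i}{rn}\right\}.\tag{7}$$

Since $|g_i|\lesssim pd$, the correction costs variance of order $(pd)^2/Q$, compared with $pd/Q$ for the audit.

**Hard budgets.** All marks and audit indicators are drawn before any interview. If the audit design calls for more than $Q$ interviews, or if $2|S|>Q$ in the second design, restart with fresh marks and no probes or audits. This *interview-free rule* treats $A$ and reports $m^{-1}\sum_i\xi_iY_i$, clipped to $[-2,2]$. In either branch, if more than $B$ units are marked, measure nothing and report zero.

## 6 Discussion and Conclusion

On sparse networks, the outcome-budget frontier can be reached with nearly linear fieldwork in $B$. For bounded outcomes, Theorem 2 gives the rate at which contact information buys precision. Global estimation needs as many interviews as useful outcomes, while Direct estimation can need polynomially fewer.

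The results require complete and accurate lists of undirected contacts. We do not determine whether the logarithm in Theorem 1 is necessary for finite $q$, and Theorem 2 covers bounded outcomes only.

## A Proofs of the Main Results

**Notation.** Take $M=1$, so $\|x\|_2^2\le2n$. Write $\mathsf A_K$ for the adjacency matrix of a graph $K$. For unit weights $w$, the diagonal matrix $D_w$ places $w_i$ on both targets of $i$. Chernoff bounds remain valid for sampling without replacement (Hoeffding, 1963).

### A.1 Compatible sampling and proof of Proposition 1

The following scheme is from Kandiros et al. (2024; 2026) and Anonymous (2026, Lemma D.1). We keep its cross terms explicit so that they can be averaged over the interview sample.

**Lemma A.1 (Priority sampling).** *Order the vertices of a graph $K$, and let $P(u)$ be the higher-priority neighbors of $u$. Suppose $0<\kappa_u\le1/2$ and every load $\sum_{z\in P(u)}\kappa_z$ is at most one. There is a random vector $C$, supported on an independent set, with $\mathbb EC=\mathbf 1$ and*

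$$\operatorname{Var}(C^\top x)\lesssim\sum_u\frac{x_u^2}{\kappa_u}+|x|^\top\mathsf A_K|x|+\sum_z\kappa_z\sum_{u,u'}|x_ux_{u'}|.\tag{A.1}$$

*The inner sum runs over distinct, mutually nonadjacent neighbors of $z$. If $\sum_u\kappa_u\le B$, the support can be limited to $B$ vertices. For the degree-priority design, which gives higher degrees priority and takes $\kappa_u=(2+2\deg u)^{-1}$, the variance is $\lesssim\sum_u(1+\deg u)x_u^2$.*

*Proof.* Propose vertices independently with probabilities $\kappa_u$. Accept $u$ if it is proposed and no member of $P(u)$ is. The acceptance probability satisfies $\pi_u\ge e^{-2}\kappa_u$. Let $C_u$ be the acceptance indicator divided by $\pi_u$. Adjacent coordinates have covariance $-1$. Distinct nonadjacent coordinates have covariance

$$\prod_{z\in P(u)\cap P(u')}(1-\kappa_z)^{-1}-1\lesssim\sum_{z\in P(u)\cap P(u')}\kappa_z.$$

This proves (A.1).

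If $N>B$ vertices are accepted, retain $B$ uniformly and multiply their coefficients by $N/B$. This adds variance at most $\mathbb E[(N/B)\sum_uC_u^2x_u^2]$. Since $\mathbb E[N\mid u\text{ accepted}]\le1+B$, the addition is at most $2\sum_ux_u^2/\pi_u$.

Under degree priority, all loads are at most $1/2$. Cauchy–Schwarz bounds each cross term in (A.1) by $\sum_u(\deg u)x_u^2$. □

*Proof of Proposition 1.* Interview a uniform set $T$ of size $b=\min\{B,Q\}$. Run the degree-priority design on $H[T]$ and report $b^{-1}C^\top x$. Its conditional mean $b^{-1}\sum_{i\in T}\tau_i$ is unbiased, with variance at most $4/b$. Its conditional variance is $\lesssim b^{-2}\{b+|E(H[T])|\}$. Finally, $\mathbb E|E(H[T])|\le b+(b/n)^2|E(H)|$. □

### A.2 Proof of Theorem 1

Put $L=\lceil40\log(2n)\rceil$ and $f=\min\{1,LB/n\}$. We may assume $k\le n$.

**Step 1. A design from locally known weights.** Fix a set $D$ of omitted units. Delete their targets from $H$ and set their coordinates of $x$ to zero. Suppose that weights $\omega_i\ge0$ can be computed from $(i,N_i)$, and put $w_i=\omega_i+n/B$.

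Interview a uniform set $T$ of size $fn$, and give its targets weights $\kappa^0_{i,a}=1/(2fw_i)\le1/2$. Their sum is at most $B$. Repeatedly remove from $H[T]$ a vertex whose remaining neighbors have least total weight, giving earlier removals lower priority. This order minimizes the largest load $\Lambda$: under any order, the lowest vertex of a subset has all its neighbors in that subset above it.

Apply Lemma A.1 with $\kappa=\kappa^0/\max\{1,\Lambda\}$ and report $C^\top x/(fn)$. This estimator is unbiased for $n^{-1}\sum_{i\notin D}\tau_i$ on every graph. We claim that

$$D_\omega\succeq\mathsf A_H\quad\Longrightarrow\quad\operatorname{Var}(\widehat\tau)\lesssim\frac{x^\top D_wx}{n^2}\lesssim B^{-1}+n^{-2s}\|(\omega_i)_{i\notin D}\|_t.\tag{A.2}$$

The second inequality follows from Hölder's inequality.

**Step 2. The variance bound.** Suppose $D_\omega\succeq\mathsf A_H$. Test $D_w\succeq\mathsf A_H$ on the vector equal to $1/w$ on a vertex subset and zero elsewhere. This shows that some vertex in the subset has neighbors there of total inverse weight at most one. Removing such vertices gives a population order with $\sum_{z\in P(u)}w_z^{-1}\le1$. This order is used only in the analysis.

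Under it, each sampled load has mean at most $1/2$. If $f<1$, each unit contributes at most $1/L$, so

$$\mathbb P(\Lambda>1)\le2ne^{-L/6}\le n^{-4}.$$

If $f=1$, then $\Lambda\le1/2$ surely. In all cases $\Lambda\le B\le n$.

Divide (A.1) by $(fn)^2$, average over $T$, and write $V=x^\top D_wx/n^2$. The diagonal term contributes at most $2V+(2n/f)V\,\mathbb P(\Lambda>1)\lesssim V$.

For the cross terms, any $j$ distinct units are all sampled with probability at most $f^j$. Also $\|D_w^{-1/2}\mathsf A_HD_w^{-1/2}\|\le1$, since this matrix is nonnegative with largest eigenvalue at most one. There are four cases.

- Edges between different units contribute at most $|x|^\top\mathsf A_H|x|/n^2\le V$.
- Edges within a unit contribute at most $\|x\|_2^2/(fn^2)\le V$.
- Triples on three units contribute at most $|x|^\top\mathsf A_HD_w^{-1}\mathsf A_H|x|/n^2\le V$.
- In the remaining triples, $z$ shares a unit with $u$ or $u'$. They contribute at most $|\bar x|^\top\mathsf A_H|x|/n^2\le V$, where $\bar x$ exchanges the arms of $x$.

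The conditional mean has variance at most $2\|x\|_2^2/(fn^2)\le2V$. This proves (A.2). Taking $D=\varnothing$ and $\omega_i=\lambda$ proves the spectral assertion.

We also need a crude bound. Even without $D_\omega\succeq\mathsf A_H$, (A.1) and $\Lambda\le n$ give variance $\lesssim n^3$ whenever $\max_i\omega_i\lesssim n^2$.

**Step 3. Estimating all degrees.** Interview an independent uniform pilot set of size $fn$. For every $j\in[n]$, let $c_j$ count the pilot units $i$ with $j\in N_i^+$, and put $\widehat v_j=2c_j/f+n/B\le3n$. Since $\mathbb Ec_j=fv_j$, Chernoff bounds give

$$v_j\le\widehat v_j\le4v_j+3n/B\qquad\text{for all }j,\tag{A.3}$$

except with probability $2ne^{-L/8}\le n^{-4}$. The weights below are $O(n^2)$, so failure contributes $O(1/n)$ to the risk. Condition on a pilot satisfying (A.3). For the analysis, orient $G$ with outdegrees at most $k$.

**Step 4. Direct effects.** For $P^0_{\mathrm D}$, take $D=\varnothing$. For $P_{\mathrm D}$, choose $D$ to minimize $|D|^{2s}+\|(\widehat v_i^s)_{i\notin D}\|_t$, which requires only sorting. Set

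$$\omega_i=1+2\widehat v_i^{\,s}+2k\max_{j\in N_i\setminus D}\widehat v_j^{\,1/q},$$

where an empty maximum is zero. Let $u_i=|x_{i,0}|+|x_{i,1}|$. Then $x^\top\mathsf A_Hx\le\|x\|_2^2+u^\top\mathsf A_Gu$. On each retained edge $i\to j$, use $2u_iu_j\le\widehat v_j^{1/q}u_i^2+\widehat v_j^{-1/q}u_j^2$. Summing gives $D_\omega\succeq\mathsf A_H$.

Since $1+t/q=st$,

$$\sum_i\max_{j\in N_i\setminus D}\widehat v_j^{\,t/q}\le\sum_{j\notin D}d_j\widehat v_j^{\,t/q}\le\sum_{j\notin D}\widehat v_j^{\,st}.$$

Thus $\|(\omega_i)_{i\notin D}\|_t\lesssim k\|(\widehat v_i^s)_{i\notin D}\|_t$, with maxima replacing sums when $t=\infty$. The omission bias is at most $2(|D|/n)^s$. Finally, $\widehat v_i^s\le4v_i^s+3n/B$ and $n^{-2s}n^{1/t}(n/B)=B^{-1}$. Hence (A.2) gives the first two rates in (2).

**Step 5. Global effects.** Take $D=\varnothing$ and $\omega_i=18k\max_{j\in N_i^+}\widehat v_j$. Let $h_i=\max_{j\in N_i^+}v_j$, and let $O$ be the adjacency matrix of the orientation. By Cauchy–Schwarz, both $\|Ou\|_2^2$ and $\|O^\top u\|_2^2$ are at most $k\sum_ih_iu_i^2$. Conflicting targets have overlapping closed neighborhoods, so

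$$x^\top\mathsf A_Hx\le\|(I+O+O^\top)u\|_2^2\le9k\sum_ih_iu_i^2\le x^\top D_\omega x.$$

Moreover, $\sum_ih_i^t\le\sum_jv_j^{t+1}$ and $t+1=2st$, so $\|h\|_t\le\|v^{2s}\|_t$. By (A.2) and (A.3), the risk is $\lesssim_kB^{-1}+n^{-2s}\|v^{2s}\|_t$. The last term is at most $2k+1$, because $v_j\le n$ and $\sum_jv_j\le(2k+1)n$. This gives the third rate in (2). □

### A.3 Proof of Proposition 2

For large even $n$, there is a $B$-regular graph $X$ whose nontrivial eigenvalues have modulus at most $3\sqrt B$ (Friedman, 2008). Let $F$ join vertices with a common $X$-neighbor. Let $\mathcal G$ consist of all graphs edge-disjoint from some relabeled copy of $F$.

If $G$ is known, fix such a copy and choose a uniform $X$-neighborhood. It is independent in $G$. Assign its units arms $a_i$ by fair coins and report $(2/B)\sum_ix_{i,a_i}$. The eigenvalue bound gives risk $\lesssim1/B$.

For the lower bound, label $F$ uniformly at random. Leave each non-$F$ pair unlinked in $G$ independently with probability $n^{-1/2}$. With probability $1-o(1)$, every unit has at least $\sqrt n/2$ non-neighbors, and no six units are independent in both $F$ and $G$. The second fact follows from $n^6n^{-15/2}\to0$.

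Regard measured units as further interviews. We show that, with probability $1-o(1)$, all interviewed units are at pairwise $F$-distance at least three. Suppose this holds so far, and condition on their lists and positions. The labeling is then uniform among those compatible with the lists.

A position $z$ within distance two of an interviewed position is $F$-adjacent to at most one interviewed unit. Suppose the next new label occupies $z$. We can exchange it with any non-neighbor of that unit whose position is at distance at least two from all interviewed positions. If there is no such unit, any label in such a position will do. This gives $\Omega(\sqrt n)$ compatible labelings, each of which determines the original. The next label therefore occupies $z$ with probability $O(n^{-1/2})$. The numbers of positions $z$ and of steps are bounded in terms of $B$ and $Q$, proving the claim.

Measured units that display $y_i^1$ are independent in $G$, so with probability $1-o(1)$ there are at most five. Take the $y_i^1$ independent Bernoulli$(\theta)$ given a uniform $\theta$, and set all other outcomes to zero. Five draws leave the posterior variance of $\tau$ bounded below by a universal constant. □

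### A.4 Upper bounds in Theorem 2

Proposition 1 gives (5), because the Global conflict graph has at most $\min\{n^2,n(d^2+1)\}$ edges. For Direct effects, we first ignore budget overflow.

**Step 1. The audit design.** Averaging (6) over the audit indicators and then over $C$ gives $\tau+n^{-1}\sum_ie_i$, where

$$e_i=(1-\Delta_i)\left(\frac{x_{i,1}\mathbf 1\{\xi_i=1\}+x_{i,0}\mathbf 1\{\xi_i=-1\}}p-\tau_i\right)+\Delta_i\tau_i\left(\frac{\mathbf 1\{i\in S\}}r-1\right).$$

Each $e_i$ depends only on marks in $N_i^+$ and has mean zero over the mark of $i$. Hence $\mathbb Ee_ie_j=0$ for distinct nonadjacent units. For adjacent units, use the bounds

$$|e_i|\le|\xi_i|/p+2\cdot\mathbf 1\{i\in S\}/r+2,$$

which are independent across units and have mean six. Also $\mathbb E\Delta_i\le2pd_i$, so $\mathbb Ee_i^2\le2/p+8pd_i/r$. Since $\sum_id_i\le nd$,

$$\mathbb E\Big(\frac1n\sum_ie_i\Big)^2\lesssim\frac1m+\frac{pd}{rn}+\rho.$$

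The audit adds variance at most $m^{-2}(p/r)\sum_i\mathbb E|\xi_i|\Delta_i\lesssim pd/(rn)$. By Lemma A.1, the probe design adds at most a constant times

$$\frac1{(rn)^2}\,\mathbb E\sum_{i\in S}\Delta_i\,(1+|N_i\cap S|)\lesssim\frac{pd}{rn}+\rho.$$

The total risk is $\lesssim m^{-1}+m\rho/Q+\rho$.

**Step 2. Unbiasedness under deliberate exposure.** Let $\phi_i^a(J)$ be the clipped outcome of $i$ with own treatment $a$ and treated neighbors $J$. If $\gamma_i\ne0$, no other probe changes a treatment in $N_i^+$. In (7), we may therefore replace $Y_i$ by $\phi_i^a(A_i)$, or by $\phi_i^a(A_i\cup\{j_i\})$ for a probe with $j_i$ defined. Averaging over the other switches then replaces $\gamma_i$ by one.

For any function $\phi$,

$$p\sum_{j\in N_i}\mathbb E\frac{\phi(A_i\cup\{j\})}{|A_i\cup\{j\}|}=\mathbb E\big[\phi(A_i)\mathbf 1\{A_i\ne\varnothing\}\big].$$

Thus unit $i$ and arm $a$ contribute $\sigma_a/n$ times

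$$\mathbb E\phi_i^a(A_i)-\mathbb E\big[\phi_i^a(A_i)\mathbf 1\{A_i\ne\varnothing\}\big]+\{1-(1-p)^{d_i}\}\phi_i^a(\varnothing)=y_i^a.$$

**Step 3. Variance under deliberate exposure.** Call a unit's mark and probe coins its *record*. The $i$th summand $T_i$ of (7) satisfies $|T_i|\lesssim b_i2^{\nu_i}$, where $\nu_i$ counts the factors in $\gamma_i$ and

$$b_i=\frac{|\xi_i|}m+\mathbf 1\{i\in S\}\frac{pd}{rn}.$$

Put $V=m^{-1}+(pd)^2/Q$. Then $\mathbb Eb_i\lesssim1/n$ and $\mathbb Eb_i^2\lesssim V/n$.

Each unit lies in at most $r$ of the sets $F_j$ in expectation. So $\nu_i$ is a sum of independent indicators with mean at most $(d+1)r\le1$. Consequently $\mathbb E4^{\nu_i}\lesssim1$, even conditional on any three records. In particular, $\mathbb ET_i^2\lesssim V/n$.

The Efron–Stein inequality bounds the variance by half the sum of the mean squared changes caused by resampling one record (Boucheron et al., 2013, Theorem 3.1). Resample the record of $j$. Nothing changes unless the old or new record is marked, which has probability at most $6p$.

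Only summands in the closed neighborhoods of $j$ and of its old and new selected neighbors can change. These form a set $X$ of size at most $6d$, determined by the two records. Given those records, expanding the square and using the conditional moment bound gives

$$\mathbb E\Big(\sum_{i\in X\setminus\{j\}}b_i2^{\nu_i}\Big)^2\lesssim\sum_{i,i'\in X\setminus\{j\}}\mathbb Eb_ib_{i'}\lesssim\rho^2+\rho V.$$

Adding the change in $T_j$ and summing over $j$,

$$\operatorname{Var}(\widehat\tau)\lesssim V+m(\rho^2+\rho V)\lesssim\frac1m+\frac{m^2\rho^2}Q+\rho,$$

because $m\rho\le1$.

**Step 4. Hard budgets.** By Chebyshev's inequality, interview overflow has probability at most $2/Q$. Outcome overflow has probability at most $2/B$ in each branch and adds $O(1/B)$ to the risk.

On $\mathcal G_{\max}$, the unclipped interview-free rule has bias at most $4pd$. Step 3 without probes bounds its variance. Its risk is therefore $\lesssim m^{-1}+\rho+m^2\rho^2$.

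On $\mathcal G_{\mathrm{avg}}$, that rule differs from an unbiased estimator of variance at most $2/m$ by at most

$$E=\frac2m\sum_i|\xi_i|\mathbf 1\{A_i\ne\varnothing\},\qquad\mathbb EE\le4m\rho.$$

After clipping, its risk is $\lesssim m^{-1}+\mathbb E\min\{1,E^2\}\lesssim m^{-1}+m\rho$.

Multiplied by $2/Q$, these risks are absorbed in the bounds of Steps 3 and 1, respectively. The choices of $m$ now give (3) and (4). Degeneracy at most $d$ implies average degree at most $2d$, which covers the remaining class. □

### A.5 Lower bounds in Theorem 2

The next lemma shows how outcomes at an unidentified exposure conceal a change in the target.

**Lemma A.2 (Masking).** *Let $\beta$ be uniform on $[0,1]$ and $0<\delta\le1/4$. Observe $\ell\le Q$ Bernoulli$(\alpha)$ draws, $\ell$ Bernoulli$(\beta)$ draws, and the sum $\mathrm{Bin}(N,\alpha)+\mathrm{Bin}(N',\beta)$, with all variables independent given $\beta$. The total variation distance between $\alpha=1/2$ and $\alpha=1/2+\delta$ is*

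$$\lesssim\delta\sqrt Q+\delta\min\Big\{\sqrt N,\ \frac{N\sqrt Q}{N'+1}\Big\}.$$

*Proof.* Pinsker's inequality gives the terms $\delta\sqrt Q$ and $\delta\sqrt N$. For the other bound, couple the two versions of $\mathrm{Bin}(N,\alpha)$ with mean absolute difference $N\delta$.

Given the $\beta$-draws, the second binomial has a beta-binomial law with positive integer parameters. This law is log-concave and hence unimodal. A unit shift therefore changes it, in total variation, by its largest atom. That atom is at most $\|\varphi\|_\infty/(N'+1)$, where $\varphi$ is the posterior density of $\beta$. By Stirling's formula,

$$\mathbb E\|\varphi\|_\infty=\sum_{j=0}^{\ell}\max_\beta\mathbb P\{\mathrm{Bin}(\ell,\beta)=j\}\lesssim\sqrt{\ell+1}.$$

Multiplying by the mean shift $N\delta$ finishes the proof. □

**Step 1. Known-network terms.** Write $W$ for the risk under consideration. The bound $W\ge1/B$ is inherited from the known-network problem.

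Suppose that, in a component of size $h$, every arm-1 target conflicts with every arm-0 target. Take $\lfloor n/h\rfloor$ copies. Give each arm of each copy an independent common sign, and set all other outcomes to zero. At least one sign per copy is unobserved, so $W\ge h/(2n)$.

For Direct effects, cliques of size $d+1$ give $W\gtrsim\rho$. For Global effects, use the $g\times g$ rook's graph with $g=\min\{\lfloor d/2\rfloor+1,\lfloor\sqrt n\rfloor\}$. It has degree at most $d$ and diameter at most two, so $W\gtrsim\min\{1,d^2/n\}$.

**Step 2. Random labels.** In the remaining steps, fix a template graph and label its positions uniformly at random. Leftover isolated units have zero outcomes and are disclosed in advance. Strengthen each interview to disclose the labeled component of the respondent, and reveal all realized outcomes.

At most $Q$ components are discovered. Given the interviews and the procedure's randomness, the assignment is fixed and the labeling of undiscovered positions is uniform. In particular, the treated undiscovered positions form a uniform subset of their given size.

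**Step 3. The cube-root term.** Assume $Q\rho\le1$, since otherwise Step 1 suffices. Put $m_0=(Q/\rho^2)^{1/3}\ge Q$. The template consists of $\lfloor n/(d+1)\rfloor$ cliques of size $d+1$.

Draw $\beta$ uniformly. Each clique $c$ receives independent bits $\alpha_c\sim\mathrm{Bernoulli}(\alpha)$ and $\beta_c\sim\mathrm{Bernoulli}(\beta)$. If exactly one member is treated, that member displays $\alpha_c$. If exactly two are treated, the one in the earlier position displays $\beta_c$. All other outcomes are zero. Assumption 1 holds, with $y_i^1=\alpha_c$ and $y_i^0=0$.

Disclose the bits of discovered cliques, and the numbers $N,N'$ of undiscovered cliques with one and two treated members. The law of $(N,N')$ does not depend on $(\alpha,\beta)$. Given their number, the undiscovered units displaying one form a uniform subset of the treated undiscovered labels. The data therefore reduce to those of Lemma A.2.

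We next prove

$$\mathbb E\frac{N(N-1)}{N'+1}\le\frac2\rho.\tag{A.4}$$

Move the treatment from one singly treated clique to an untreated position in another. There are $dN(N-1)$ such moves, and each increases $N'$ by one. A configuration with $j$ doubly treated cliques is reached by at most $2jn$ moves. Weighting each move by $1/j$ and counting in both directions gives (A.4).

If $N\le m_0$, use the first entry of the minimum in Lemma A.2. Otherwise $N-1>m_0/2$, and we use the second entry with (A.4). The mean total variation distance is

$$\lesssim\delta\Big(\sqrt{m_0}+\frac{\sqrt Q}{\rho m_0}\Big)=2\delta\sqrt{m_0}.$$

For two parameter values separated by $\delta$, the average squared error is at least $\delta^2(1-\mathrm{TV})/8$. Taking $\delta$ to be a small multiple of $m_0^{-1/2}$ shows that estimating $\alpha$ has risk $\gtrsim1/m_0$.

The average of the $\alpha_c$ equals $\tau$ times a known factor in $[1,2]$. Its variance about $\alpha$ is $\lesssim\rho$. Hence $1/m_0\lesssim W+\rho\lesssim W$, proving (3).

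**Step 4. The square-root term.** Assume $Q\rho\le2^{-10}$, since otherwise Step 1 suffices. Put $m_0=(Q/\rho)^{1/2}$ and $h=\lfloor n/(4Q)\rfloor$. Then $h\ge n/(8Q)\ge2d$.

The template has $2Q$ complete bipartite components, each with $d$ centers and $h-d$ leaves. Its average degree and degeneracy are at most $d$. Let $N$ count the treated units in undiscovered components. Its law does not depend on outcomes. After assignment, disclose the whole graph. We use two priors, each with all unspecified outcomes equal to zero.

Under the first, the values $y_i^1$ on each component's leaves share an independent fair sign. A treated center hides this sign. If $N>m_0$, each undiscovered component has a treated center with probability at least $1-(1-\rho)^N\ge m_0\rho/2$. At least $Q$ components are undiscovered, so the conditional Bayes risk is

$$\gtrsim Q\cdot m_0\rho\cdot Q^{-2}=1/m_0.$$

Under the second, each component has an independent uniform parameter $\theta_c$, and its values $y_i^1$ are independent Bernoulli$(\theta_c)$. If $j$ members are treated, the component total has expected posterior variance at least $(h-j)^2/\{6(j+2)\}$. If $N\le m_0$, at least $Q/2$ undiscovered components have $j\le2m_0/Q\le h/2$. The conditional Bayes risk is then

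$$\gtrsim Q\cdot Q^{-2}\cdot Q/m_0=1/m_0.$$

One of the events $N>m_0$ and $N\le m_0$ has probability at least $1/2$. This proves (4), including its degeneracy version.

**Step 5. The Global interview term.** The template is a matching with $\lfloor n/2\rfloor$ edges. For each arm $a$, define a family with bits as in Step 3. If both members of a pair receive $a$, the first displays $\alpha_c$. If exactly one receives $a$, that member displays $\beta_c$. All other outcomes are zero, so $\tau=\sigma_an^{-1}\sum_c\alpha_c$.

Let $N^{(a)}$ count the undiscovered pairs assigned entirely to $a$, and let $N'$ count the mixed ones. Disclose these counts. As in Step 3, family $a$ reduces to Lemma A.2 with $N=N^{(a)}$.

There are $4N^{(0)}N^{(1)}$ ways to move one treatment from a fully treated pair to an untreated pair. Each move increases $N'$ by two. A configuration with $j$ mixed pairs is reached by at most $j(j-1)$ moves. Hence

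$$\mathbb E\frac{4N^{(0)}N^{(1)}}{(N'+1)(N'+2)}\le1,\qquad\text{and so}\qquad\mathbb E\frac{\min_aN^{(a)}}{N'+1}\le1.$$

The smaller of the two conditional total variation distances therefore has mean $\lesssim\delta\sqrt Q$. Average the two-point bound over both families, with $\delta$ a small multiple of $Q^{-1/2}$. Passing from $\alpha$ to $\tau$ as in Step 3 gives $1/Q\lesssim W+1/n\lesssim W$. Together with Step 1, this proves (5). □
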